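\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}{Definition}{\bfseries}{\itshape}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
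\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\net}{\mathbf{\Xi}_{\mathcal{S}}}
\newcommand{\lexp}{l_{\mathrm{exp}}}

\begin{document}
\title{Deep Learning for Inverse Problems:\\ The Exact Price of an Unknown Forward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Price of an Unknown Forward Model}
\institute{}
\maketitle

\begin{abstract}
A network trained end to end on an inverse problem sees signals and noisy measurements, but is never told the forward operator. This paper determines what that costs. With $m$ training pairs and Gaussian noise of total energy $\eta^2$, the best test loss equals, up to a vanishing error, the best test loss for a known but weaker operator: the true one followed by the square root of a Wiener filter with parameter $\eta^2/m$. This holds in the white noise regime, for every bounded signal distribution and under every bound on the Jacobian norm. The lower bound needs no regularity of the operator and applies to fully connected networks of any size. It is attained by a network with an orthogonal first layer, with no dependence on covering numbers when the operator is linear. We also find, at all noise levels and up to one logarithm, the minimax rate for signal sets of finite dimension. It shows that accurate learning can force the Jacobian norm to grow polynomially with $m$ even in well-conditioned problems, and that access to the forward model removes this effect.
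\end{abstract}

\section{Introduction}

Deep neural networks are now a standard tool for recovering a signal $\x$ from measurements $\y=\F(\x)+\mb n$. In the simplest approach a network is fitted to pairs $(\x_i,\y_i)$, and the operator $\F$ plays no part in training.

Amjad, Lyu and Rodrigues \cite{amjad} bounded the generalization error of such a network by its Jacobian norm, the covering number of the signal set, the Lipschitz constant of $\F$ and the size of the noise. They derived regularizers from the bound. They also observed that ordinary training ignores the quantities that describe the inverse problem, and asked for training procedures that use them.

An upper bound alone cannot say how much such knowledge is worth. Moreover, their bound contains a term proportional to the norm of the noise, which does not decrease with the sample size. We therefore ask for the best test loss that any procedure can reach without the forward model, and for the way it depends on the Jacobian norm. We make three contributions:
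\begin{itemize}
\item \emph{{\bf Exact Learning Curve:} Learning from $m$ pairs is asymptotically equivalent to knowing the signal distribution and the operator, with $\F$ replaced by
\[
\F_\lambda=\big(\bC(\bC+\lambda\I)^{-1}\big)^{1/2}\F,\qquad
\bC=\E\,\F(\x)\F(\x)^T,\qquad \lambda=\E\|\mb n\|^2/m .
\]
The same operator gives the optimal loss under every Jacobian constraint.}
\item \emph{{\bf Optimal Training Strategy:} We give a procedure that attains this curve. It computes an orthogonal first layer from the data and trains the other layers, under a spectral norm constraint, on a learnt model of that layer's output.}
\item \emph{{\bf Minimax Law for Accuracy and Stability:} For signal sets of dimension $k$, we determine the joint dependence of the optimal loss on the sample size, the number of measurements, the noise level and the Jacobian norm, up to a factor $\log m$.}
\end{itemize}

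Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:bounds} states the bounds, Section~\ref{sec:train} describes the training strategy, and Section~\ref{sec:examples} works out examples. Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

Vectors and matrices are written in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The letters $\z$ and $\Z$ denote vectors and matrices with independent standard Gaussian entries. Positive constants $c,C$ may change from line to line.

\section{Related Work}\label{sec:related}

The bound of \cite{amjad} builds on algorithmic robustness \cite{xu} and on Jacobian bounds for classifiers \cite{sokolic}. Its authors later proposed regularizers that use the forward operator \cite{amjad2}. Risk estimates for networks with built-in operators appear in \cite{maier}, and formulas for convolutional estimators with and without the operator appear in \cite{nguyen}. Learning curves have been analysed for linear estimators in subspace and Gaussian models \cite{klug,patel}. Our results concern all learners and arbitrary signal distributions.

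The closest exact result that we know is for two Gaussian classes with means $\pm\mb u$ and unknown $\mb u$; see Lelarge and Miolane \cite{lelarge}, who also treat unlabelled data. Its supervised case is the simplest instance of our effective operator. A related effective channel arises when a Gaussian channel matrix is estimated from pilots \cite{hassibi}. We allow nonlinear operators of any rank, a constraint on the Jacobian, and a learner that does not know the signal distribution. The use of rotational symmetry to bound the performance of neural networks goes back to Ng \cite{ng}. Our first layer is a form of inverse regression \cite{li,cook}.

Instabilities of learnt reconstruction were documented in \cite{antun} and related to the kernel of the operator in \cite{gottschling}. Optimal robust linear denoisers for subspace models were found in \cite{krainovic}. The instability exhibited here has a statistical cause and occurs for bi-Lipschitz operators. Schmidt et al.\ \cite{schmidt} discovered that robust classification of two Gaussians can need more data than ordinary classification. The lower bound in Theorem~\ref{thm:minimax} places a version of their problem at each point of a grid. The upper bound shows that, up to a logarithm, no problem in the class is harder.

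\section{Problem Setup}\label{sec:setup}

The signal $\x$ has law $\mu$ on a compact subset $\X$ of the unit ball $\mathcal B$ of $\R^{N_x}$. We observe
\begin{equation}\label{eq:model}
\y=\F(\x)+\sigma\z\in\R^{N_y},
\end{equation}
where $\F$ is Borel, $\sigma>0$, and $\z$ is independent of $\x$. The noise has energy $\eta^2=N_y\sigma^2$, and takes the place of the noise of norm at most $\eta$ in \cite{amjad}. Let $\N(\delta)$ be the least number of cells in a Borel partition of $\X$ into sets of diameter at most $\delta$.

A \emph{learner} is a measurable, possibly randomized, rule that turns a set $\mathcal S$ of $m$ independent pairs from \eqref{eq:model} into a regressor $\net:\R^{N_y}\to\mathcal B$. Its test loss is
\[
\lexp(\net)=\E\big[\|\net(\y)-\x\|^2\,\big|\,\net\big].
\]
The restriction to $\mathcal B$ is harmless, since projecting onto $\mathcal B$ increases neither the loss nor the Lipschitz constant. A learner is \emph{$\Lambda$-stable} if its output is always $\Lambda$-Lipschitz. For a network this means that the Jacobian has spectral norm at most $\Lambda$ almost everywhere. The value $\Lambda=\infty$ imposes no constraint.

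Our benchmark is the loss attainable when everything is known. For a bounded Borel map $\G:\X\to\R^d$, put
\[
R_\Lambda(\G)=\inf\big\{\E\|f(\G(\x)+\sigma\z)-\x\|^2:\ f:\R^d\to\mathcal B\text{ is $\Lambda$-Lipschitz}\big\}.
\]
Thus $R_\infty(\G)$ is the minimum mean squared error. The following result of Goujon connects this benchmark to networks; see also \cite{murari}.

\begin{lem}\label{lem:goujon}
(Theorem 1 in \cite{goujon}) Every $1$-Lipschitz map between Euclidean spaces can be approximated, uniformly on any compact set, by ReLU networks whose weight matrices all have spectral norm at most $1$.
\end{lem}

Hence the infimum defining $R_\Lambda$ may be taken over ReLU networks with $\prod_i\|\W_i\|\le\Lambda$, followed by the projection onto $\mathcal B$.

\section{Generalization Bounds}\label{sec:bounds}

\begin{defn}\emph{(Effective Operator)}
For $\lambda>0$ and a positive semidefinite matrix $\mb S$, let $h(\mb S)=\mb S(\mb S+\lambda\I)^{-1}$. The effective operator is $\F_\lambda=h(\bC)^{1/2}\F$, where $\bC=\E\,\F(\x)\F(\x)^T$. We set $\F_0=\F$.
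\end{defn}

The first two theorems assume that, for a fixed $c_0>0$,
\begin{equation}\label{eq:regime}
\sup_{\x\in\X}\|\F(\x)\|\le1,\qquad \sigma\ge c_0,\qquad N_y\ge c_0m,\qquad \lambda=\eta^2/m .
\end{equation}
Their constants depend only on $c_0$. This is the white noise regime: the energy of the signal and the noise per coordinate stay fixed while the measurements are refined.

For the lower bound we hide only the orientation of the measurement space.

\begin{thm}(Lower Bound)\label{thm:lower}
Assume \eqref{eq:regime} and let $\Lambda\in(0,\infty]$. Let the training and test data be generated by $\U\F$, where $\U$ is a uniformly random orthogonal matrix. Every $\Lambda$-stable learner, even one that is given $\mu$, $\F$ and $\sigma$, satisfies
\[
\E\,\lexp(\net)\ \ge\ R_\Lambda(\F_\lambda)-Cm^{-1/8}.
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

The matching learner is given neither $\mu$ nor $\F$. It needs only a feature map in which $\F$ is approximately linear.

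\begin{thm}(Upper Bound)\label{thm:upper}
Assume \eqref{eq:regime} and let $\Lambda\in(0,\infty]$. Let $\psi$ be a Borel map from $\X$ to the unit ball of a Euclidean space. Suppose that $\|\F(\x)-\mb A\psi(\x)\|\le\theta$ on $\X$ for some matrix with $\|\mb A\|\le\beta$, where $\beta\ge1$. The learner of Section~\ref{sec:train} uses only $\psi,\beta,\sigma,\Lambda$, returns a projected ReLU network with $\prod_i\|\W_i\|\le\Lambda$, and satisfies
\[
\E\,\lexp(\net)\ \le\ R_\Lambda(\F_\lambda)+C\big(\theta+\beta m^{-1/10}\big).
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{cor}(Exact Learning Curve)\label{cor:exact}
Assume \eqref{eq:regime}. For every $\mu$ and $\F$, the optimal expected loss in the setting of Theorem~\ref{thm:lower} is within $Cm^{-1/10}$ of $R_\Lambda(\F_\lambda)$. For $L\ge1$, a learner that knows neither $\mu$ nor $\F$ attains $R_\Lambda(\F_\lambda)$ up to
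\begin{enumerate}
\item[(i)] $CLm^{-1/10}$ if $\F$ is linear with norm at most $L$;
\item[(ii)] $C\big(L\delta+\sqrt{\N(\delta)}\,m^{-1/10}\big)$, for any chosen $\delta>0$, if $\F$ is $L$-Lipschitz.
\end{enumerate}
\end{cor}
\begin{proof}
For the first claim apply Theorem~\ref{thm:upper} to $\U\F$ with $\psi=\F$ and $\mb A=\U$, noting that $(\U\F)_\lambda=\U\F_\lambda$. For (i) take $\psi(\x)=\x$. For (ii) let $\psi(\x)$ be the indicator vector of the cell of $\x$, and let the columns of $\mb A$ be the values of $\F$ at one point of each cell.\qed
\end{proof}

The price of the unknown model is thus a filter. A direction in which the clean measurements have mean energy $\kappa$ keeps the fraction $\kappa/(\kappa+\eta^2/m)$ of that energy. The noise enters the filter through $\eta^2/m$, so its effect on learning decreases with the sample size. For linear operators, no covering number appears in either bound.

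The next result measures the price in units of loss. Let $\kappa_j>0$ and $\mb v_j$ be the nonzero eigenvalues and orthonormal eigenvectors of $\bC$. The functions $\phi_j=\langle\mb v_j,\F\rangle/\sqrt{\kappa_j}$ are orthonormal in $L^2(\mu)$. Let $\varrho(\cdot,\y)$ be the density of the posterior in \eqref{eq:model} with respect to $\mu$, and put
\[
V=\E\int\big\|\x'-\E[\x|\y]\big\|^2\varrho(\x',\y)^2\,d\mu(\x').
\]

\begin{thm}(Exchange Rate)\label{thm:rate}
Let $\F$ be $L$-Lipschitz. For $\gamma\ge0$ put $E(\gamma)=R_\infty(\F_{\gamma\sigma^2})$ and $\y_\gamma=\F_{\gamma\sigma^2}(\x)+\sigma\z$. Then
\[
E'(\gamma)=\sum_j\Big(\frac{\kappa_j}{\kappa_j+\gamma\sigma^2}\Big)^2\,
\E\big\|\Cov(\x,\phi_j(\x)\,|\,\y_\gamma)\big\|^2\ \le\ 11\,\N(\sigma/L).
\]
Moreover $E'(0)\le V$, with equality if $\mu$ has finite support on which the values of $\F$ are linearly independent.
\end{thm}
\begin{proof}See Appendix.\end{proof}

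Here $\gamma$ stands for $N_y/m$. The quantity $V$ has a familiar meaning. A learner that knows $\F$ can insert the empirical law of $m'$ signals into Bayes' formula. This is self-normalized importance sampling, and its asymptotic variance, averaged over $\y$, is $V/m'$. In this first-order comparison, one signal with the model is worth at most $N_y$ pairs without it, and exactly $N_y$ in the equality case.

We now drop assumption \eqref{eq:regime} and allow every noise level. Fix an integer $k\ge3$, an exponent $a\in(0,1]$, and a constant $L$ that is large enough in terms of $k$. Consider all problems $(\X,\mu,\F)$ such that, for $\delta\le1$ and $\x,\x'\in\X$,
\begin{equation}\label{eq:class}
\begin{gathered}
\N(\delta)\le(L/\delta)^k,\qquad \|\F(\x)-\F(\x')\|\le L\|\x-\x'\|,\\
\|\x-\x'\|\le L\|\F(\x)-\F(\x')\|^a .
\end{gathered}
\end{equation}
The last condition is H\"older stability, and $a=1$ is the well-conditioned case. Let $\mathcal M(\Lambda)$ be the infimum over $\Lambda$-stable learners of the worst value of $\E\,\lexp(\net)$ in this class. Put
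\begin{equation}\label{eq:t}
t(\Lambda)=\max\bigg\{\sigma,\ \ m^{-\frac1k},\ \ \Lambda^{-\frac1{1-a}},\ \
\Big(\frac{N_y\sigma^4}{m}\Big)^{\frac1{k+4}},\ \
\Big(\frac{N_y\sigma^2}{m\Lambda^2}\Big)^{\frac1{k+4-2a}}\bigg\},
\end{equation}
omitting the third term when $a=1$.

\begin{thm}(Minimax Law)\label{thm:minimax}
There are $c,C,\Lambda_0>0$, depending only on $k,a,L$, such that for all $m\ge2$, $N_x>k$, $N_y\ge2k$, $\sigma>0$ and $\Lambda\in[\Lambda_0,\infty]$,
\[
c\,\min\{1,t(\Lambda)\}^{2a}\ \le\ \mathcal M(\Lambda)\ \le\ C\,\min\{1,t(\Lambda)\}^{2a}\log m .
\]
If the learner is also given the clean values $\F(\x_i)$, both bounds hold with the last two terms of \eqref{eq:t} deleted.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The fourth term is the cost of the unknown model. The fifth is the further cost of demanding a small Jacobian while the model is unknown.

\section{An Optimal Training Strategy}\label{sec:train}

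Set $K=\lceil m^{1/5}\rceil$ and $m_2=\lceil m^{4/5}\rceil$. Split $\mathcal S$ into three parts of sizes $m_1=m-2m_2$, $m_2$ and $m_2$. If $K>\min\{m_1,N_y\}$, which under \eqref{eq:regime} happens only for bounded $m$, output zero.

\subsection{Orthogonal First Layer}
Let $\mb\Psi$ and $\Y$ have as columns the features $\psi(\x_i)$ and the measurements $\y_i$ of the first part. Let $\mb V$ contain $K$ leading right singular vectors of $\mb\Psi$, including null vectors if needed. Choose $\W\in\R^{N_y\times K}$ whose columns are an orthonormal basis of the range of $\Y\mb V$. The first layer is $\y\mapsto\W^T\y$. It satisfies $\W^T\W=\I$, the condition promoted by the weight orthogonalization of \cite{amjad}.

\subsection{Reduced Forward Model}
On the second part, run one pass of averaged projected stochastic gradient descent for
\[
\min_{\|\mb B\|_F\le\beta\sqrt K}\ \E\|\mb B\psi(\x)-\W^T\y\|^2,
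\]
starting from zero with step size $\beta/(4(\beta+\sigma)\sqrt{m_2})$. Call the result $\bar{\mb B}$. Let $\hat\G(\x)$ be the projection of $\bar{\mb B}\psi(\x)$ onto the unit ball of $\R^K$.

\subsection{Spectrally Constrained Training}
Using the signals of the third part, minimize
\begin{equation}\label{eq:surrogate}
\frac1{m_2}\sum_i\E_{\z}\big\|f(\hat\G(\x_i)+\sigma\z)-\x_i\big\|^2
\end{equation}
to within $1/m$ over projected ReLU networks $f$ with $\prod_i\|\W_i\|\le\Lambda$. To make the choice measurable, take the first suitable member of a countable dense family. Return $\net(\y)=f(\W^T\y)$.

\section{Examples}\label{sec:examples}

\subsection{Fully Connected Networks}
Consider a network with first layer $\W_1^T\y+\mb b_1$, trained by stochastic gradient descent. Suppose that the law of the initialization is invariant under $\W_1\mapsto\U\W_1$, and that the regularizer sees $\W_1$ only through $\W_1^T\W_1$. This covers Gaussian initialization with weight decay, spectral norm regularization, the restricted isometry penalty or weight orthogonalization, all considered in \cite{amjad}.

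Rotating the measurements then rotates the whole trajectory of $\W_1$, so the expected loss is the same for $\F$ and $\U\F$. Theorem~\ref{thm:lower} therefore holds for each fixed operator, with no averaging, whatever the depth, width and training time.

\subsection{Linear Operators}
Let $\F(\x)=\mb A\x$. Suppose that $\E\,\x\x^T$ is diagonal in the right singular basis of $\mb A$, with entries $p_j>0$. The effective operator replaces each singular value $s_j$ by
\[
s_j^2\big/\sqrt{s_j^2+\eta^2/(mp_j)}\,.
\]
Large singular values are nearly unchanged and small ones are squared, up to a scale factor. Learning from pairs therefore makes the problem more ill-posed.

\subsection{Forced Instability}
In Theorem~\ref{thm:minimax} take $a=1$, $\eta=1$ and $N_y\ge m^{4/k}$. Then
\[
t(\Lambda)=\max\{m^{-1/k},\ (m\Lambda^2)^{-1/(k+2)}\}.
\]
Up to logarithms, the best loss is $m^{-2/k}$, and reaching it requires $\Lambda$ of order at least $m^{1/k}$. A learner with bounded Jacobian norm achieves only $m^{-2/(k+2)}$. A learner that can evaluate $\F$ achieves $m^{-2/k}$ with $\Lambda=\Lambda_0$.

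\section{Conclusions}\label{sec:conc}
In the white noise regime, an unknown forward model costs exactly one linear filter, whatever the signal distribution and the Jacobian constraint. At general noise levels it creates a conflict between accuracy and stability, even for well-conditioned problems.

The results have limits. They use Gaussian noise. The constant in Theorem~\ref{thm:upper} grows exponentially in $1/c_0^2$, and we have not optimized the exponents of the error terms. We do not bound the size of the network or the time needed to minimize \eqref{eq:surrogate}. The logarithmic gap in Theorem~\ref{thm:minimax} remains.

\section*{Appendix}

The loss lies in $[0,4]$. By Pinsker's inequality, replacing a law by one at relative entropy $D$ changes the expected loss by at most $3\sqrt D$. We use the Gaussian channel bound $I(\w;\w+\sigma\z\,|\,\xi)\le\E\|\w\|^2/(2\sigma^2)$ and Gibbs' inequality $\E_\nu g\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^g$. The resolvent identity gives
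\begin{equation}\label{eq:resolvent}
\|h(\mb S)-h(\mb S')\|\le\|\mb S-\mb S'\|/\lambda .
\end{equation}
Under \eqref{eq:regime} we have $\lambda\ge c_0^3$, and the average of $\F(\x)\F(\x)^T$ over $m$ independent signals is within $m^{-1/2}$ of $\bC$ in expected Frobenius norm. In the lower bounds we condition on the learner's internal randomness.

\begin{lem}\label{lem:compare}
Let $\G,\G'$ be bounded Borel maps on $\X$.
\begin{enumerate}
\item[(a)] $R_\Lambda(\G)$ depends only on the inner products $\langle\G(\x),\G(\x')\rangle$.
\item[(b)] If the target spaces agree, the losses of any regressor under $\G$ and $\G'$ differ by at most $(2/\sigma)\E\|\G(\x)-\G'(\x)\|$. So do $R_\Lambda(\G)$ and $R_\Lambda(\G')$.
\item[(c)] If $\|\G\|\le1$ on $\X$, then $|R_\Lambda(\mb A\G)-R_\Lambda(\mb B\G)|\le(2/\sigma)\|\mb A^T\mb A-\mb B^T\mb B\|^{1/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Maps with the same inner products are isometric images of a common map. So for (a) it suffices to compare $\G$ with $\bQ\G$, where $\bQ^T\bQ=\I$. A regressor $f$ for $\G$ gives $f(\bQ^T\cdot)$ for $\bQ\G$. A regressor $f$ for $\bQ\G$ gives $\E_\z f(\bQ\,\cdot+\sigma(\I-\bQ\bQ^T)\z)$ for $\G$. Neither step increases the Lipschitz constant or, by Jensen's inequality, the loss.

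Part (b) holds because two Gaussians with covariance $\sigma^2\I$ and means at distance $s$ have total variation distance at most $s/(2\sigma)$. For (c), use (a) to replace $\mb A$ and $\mb B$ by $(\mb A^T\mb A)^{1/2}$ and $(\mb B^T\mb B)^{1/2}$. Then apply (b) and $\|\mb S^{1/2}-\mb S'^{1/2}\|\le\|\mb S-\mb S'\|^{1/2}$.\qed
\end{proof}

The filter arises from the next lemma.

\begin{lem}\label{lem:subspace}
Let $\M$ be a fixed $N_y\times K$ matrix with $K\le N_y$, and let $\bP$ project onto the range of $\M+\sigma\Z$. Let $\lambda=\eta^2/m$, and let $\G:\X\to\R^{N_y}$ be fixed with $\|\G\|\le1$. Then
\[
\E\big|R_\Lambda(\bP\G)-R_\Lambda\big(h(\M\M^T/m)^{1/2}\G\big)\big|\le 6\sigma^{-1}K^{1/2}N_y^{-1/4}.
\]
\end{lem}
\begin{proof}
Put $\mb D=(\M^T\M+\eta^2\I)^{-1/2}$ and $\bQ=(\M+\sigma\Z)\mb D$. Then $\|\M\mb D\|\le1$, $\sigma\|\mb D\|\le N_y^{-1/2}$, and
\[
\bQ^T\bQ-\I=\sigma(\M\mb D)^T\Z\mb D+\sigma\mb D\Z^T(\M\mb D)+\sigma^2\mb D(\Z^T\Z-N_y\I)\mb D .
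\]
We have $\E\|(\M\mb D)^T\Z\|_F^2\le K^2$ and $\E\|\Z^T\Z-N_y\I\|_F^2\le2K^2N_y$. Almost surely $\bQ$ has rank $K$, so
\[
\E\|\bP-\bQ\bQ^T\|=\E\|\bQ^T\bQ-\I\|\le4K/\sqrt{N_y}.
\]
For each $\x$ we also have $\E\|(\bQ-\M\mb D)^T\G(\x)\|\le\sqrt{K/N_y}$. Finally, $\M\mb D^2\M^T=h(\M\M^T/m)$. Apply parts (c), (b) and (a) of Lemma~\ref{lem:compare}, in that order.\qed
\end{proof}

The following lemma shows that a signal pointing in a poorly known direction is invisible in noise.

\begin{lem}\label{lem:invisible}
Let $\w$ be a bounded random vector, $\xi$ a random variable, and $\z$ independent of both. Let $D$ be the relative entropy of $(\xi,\w+\sigma\z)$ with respect to $(\xi,\sigma\z)$.
\begin{enumerate}
\item[(a)] $D\le\E\|\E[\w\,|\,\xi,\w+\sigma\z]\|^2/(2\sigma^2)$.
\item[(b)] If $\mb O$ is uniform on the orthogonal group of $\R^d$, then $\E\|\E[\mb O|\xi]\|_F^2\le6I(\mb O;\xi)/d$.
\item[(c)] If $\w$ is uniform on the sphere of radius $b$ in $\R^d$, then
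\[
D\le\frac{3b^2}{d\sigma^2}\Big(I(\w;\xi)+\frac{b^2}{2\sigma^2}\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
With $s=\sigma^{-2}$ we have $D=\frac s2\E\|\w\|^2-I(\w;\sqrt s\w+\z\,|\,\xi)$. The derivative of this mutual information in $s$ is half the minimum mean squared error \cite{guo}. Hence $dD/ds=\frac12\E\|\E[\w\,|\,\xi,\sqrt s\w+\z]\|^2$, which is nondecreasing in $s$. This gives (a).

For (b), take the polar decomposition $\Z=\mb O\mb S$ of a $d\times d$ Gaussian matrix. The factors are independent, $\mb O$ is uniform, and $\E\mb S=\alpha\I$ for a scalar $\alpha$. Since $\E\operatorname{tr}\mb S^2=d^2$ and $\E\operatorname{tr}\mb S^4\le3d^3$, H\"older's inequality gives $\alpha^2\ge d/3$. By Jensen's inequality,
\[
\E\exp\langle\mb B,\mb O\rangle\le\E\exp\langle\mb B/\alpha,\Z\rangle\le\exp\big(3\|\mb B\|_F^2/(2d)\big).
\]
Apply Gibbs' inequality to the law of $\mb O$ given $\xi$, optimize over $\mb B$, and average.

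The same argument with $\mb B$ of rank one gives $\E\|\E[\w|\xi']\|^2\le6b^2I(\w;\xi')/d$ for any $\xi'$. Take $\xi'=(\xi,\w+\sigma\z)$ and use (a) and the channel bound to obtain (c).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $K=\lceil m^{1/4}\rceil$ and $d=N_y-K$. By enlarging $C$ we may assume that $m$ is large enough for $d\ge N_y/2$.

Let $\T$ denote the training signals. Put $\bPhi=[\F(\x_1),\dots,\F(\x_m)]$ and $\hat\bC=\bPhi\bPhi^T/m$. Let $\bPi$ project onto $K$ leading left singular vectors of $\bPhi$, and put $\bH=\U\bPi$. Since $\operatorname{tr}\hat\bC\le1$, we have $\|\hat\bC-\bPi\hat\bC\|\le1/K$.

Multiply the matrix of training measurements by the right singular matrix of $\bPhi$, which depends only on $\T$. This splits the data into
\[
\Y_1=\U\M+\sigma\Z_1\quad(K\text{ columns}),\qquad \Y_2=\U\M'+\sigma\Z_2 .
\]
Here $\bPi\M=\M$, $\bPi\M'=0$, $\M\M^T=m\bPi\hat\bC$ and $\|\M'\|_F^2\le m$. The training set is a function of $(\T,\Y_1,\Y_2)$. Let $\bP$ project onto the range of $\Y_1$. We replace the clean test measurement $\U\F(\x)$ first by $\bH\F(\x)$ and then by $\bP\bH\F(\x)$, leaving the training set unchanged.

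\smallskip\noindent\emph{Step 1: the weak directions are invisible.}
Given $(\T,\bH,\Y_1)$, the restriction $\mb O$ of $\U$ to $\ker\bPi$ is a uniform isometry between two $d$-dimensional spaces. Put $\mb v(\x)=(\I-\bPi)\F(\x)$. We apply Lemma~\ref{lem:invisible}(a) with $\w=\mb O\mb v(\x)$ and $\xi=(\T,\bH,\Y_1,\Y_2,\x)$.

Draw $m$ test pairs $(\x_i',\mb O\mb v(\x'_i)+\sigma\z_i')$ with independent signals and noises. Let $\bar{\mb O}$ be the conditional mean of $\mb O$ given these pairs and $(\T,\bH,\Y_1,\Y_2)$. The observations of $\mb O$ have total signal energy at most $2m$. By the channel bound and Lemma~\ref{lem:invisible}(b), the expectation of $\|\bar{\mb O}\|_F^2$ given all the signals is at most $6m/(d\sigma^2)\le C$.

Let $\hat\bC'$ be the average of $\F(\x_i')\F(\x_i')^T$. By symmetry and Jensen's inequality,
\begin{align*}
\E\|\E[\w\,|\,\xi,\w+\sigma\z]\|^2
&\le\frac1m\sum_i\E\|\bar{\mb O}\mb v(\x_i')\|^2\\
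&\le C\,\E\|(\I-\bPi)\hat\bC'(\I-\bPi)\|\le C\big(K^{-1}+2m^{-1/2}\big).
\end{align*}
The first replacement therefore changes the expected loss by at most $Cm^{-1/8}$.

\smallskip\noindent\emph{Step 2: $\Y_2$ says little about $\bH$.}
Condition on $\T$. Let $\U'$ be an independent copy of $\U$, put $\bH'=\U'\bPi$, and let $\nu$ be the law of $\U'\M'+\sigma\Z_2$. Choose an orthogonal matrix $\mb R$, as a function of $(\bH,\bH')$, such that $\mb R\bH'=\bH$ and $\mb R$ fixes every vector orthogonal to both ranges. Given $\bH$, the matrices $\mb R\U'$ and $\U$ have the same law.

Let $\mb v\in\ker\bPi$. Given $(\bH,\bH')$, the vector $\U'\mb v$ is uniform on a sphere in the $d$-dimensional complement of the range of $\bH'$. Within that complement, $\mb R$ fixes a subspace of codimension at most $K$. Hence $\E\|(\mb R-\I)\U'\mb v\|^2\le4K\|\mb v\|^2/d$. By convexity of relative entropy,
\begin{equation}\label{eq:little}
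\E\,\KL\big(\mathrm{law}(\Y_2\,|\,\T,\bH)\,\big\|\,\nu\big)\le\frac{\E\|(\mb R-\I)\U'\M'\|_F^2}{2\sigma^2}\le\frac{2Km}{d\sigma^2}\le CK .
\end{equation}

\smallskip\noindent\emph{Step 3: the unlearnt part of the strong directions is invisible.}
Put $\Omega=(\T,\Y_1,\bP\bH,\x)$, and now let $\w=(\I-\bP)\bH\F(\x)$. Given $(\T,\Y_1)$, the density of $\U$ is proportional to $\exp(\sigma^{-2}\langle\Y_1,\U\M\rangle)$. It is invariant under left multiplication by orthogonal matrices that fix the range of $\bP$ pointwise, and these leave $\bP\bH$ unchanged. Thus, given $\Omega$, the vector $\w$ is uniform on a sphere in $\ker\bP$. Its squared radius is $\|\bPi\F(\x)\|^2-\|\bP\bH\F(\x)\|^2\le1$.

Given $(\T,\bH)$, the matrix $\Y_2$ is independent of $(\Y_1,\x)$. So \eqref{eq:little} gives
\[
I(\w;\Y_2\,|\,\Omega)\le I(\bH;\Y_2\,|\,\Omega)\le CK .
\]
Apply Lemma~\ref{lem:invisible}(c) in $\ker\bP$, conditionally on $\Omega$, with $\xi=\Y_2$. The second replacement costs relative entropy at most $CK/m$, and so changes the expected loss by at most $Cm^{-3/8}$.

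\smallskip\noindent\emph{Step 4: conclusion.}
The test input is now $\bP\bH\F(\x)+\sigma\z$. Given the training set and $\U$, the loss is at least $R_\Lambda(\bP\bH\F)$. Condition on $(\T,\U)$ and apply Lemma~\ref{lem:subspace} to the matrix $\U\M$ and the map $\bH\F$. Since
\[
h(\U\M\M^T\U^T/m)^{1/2}\bH=\U h(\bPi\hat\bC)^{1/2},
\]
we may replace $R_\Lambda(\bP\bH\F)$ by $R_\Lambda(h(\bPi\hat\bC)^{1/2}\F)$ at expected cost $Cm^{-1/8}$. Finally $\E\|\bPi\hat\bC-\bC\|\le K^{-1}+m^{-1/2}$. By \eqref{eq:resolvent} and Lemma~\ref{lem:compare}(c), passing to $R_\Lambda(\F_\lambda)$ costs a further $Cm^{-1/8}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We may again assume that $m$ is large. Let $\bPhi$ have as columns the clean measurements of the first part, and put $\M=\bPhi\mb V$. Given the signals, $\Y\mb V$ has the form $\M+\sigma\Z$. Since $\|\mb\Psi\|_F^2\le m$,
\[
\|\bPhi(\I-\mb V\mb V^T)\|\le\beta\sqrt{m/K}+\theta\sqrt m .
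\]
Consequently
\[
\E\|\M\M^T/m-\bC\|\le(\beta K^{-1/2}+\theta)^2+2m_2/m+m^{-1/2}.
\]
Put $\G=\W^T\F$. Lemmas~\ref{lem:compare} and~\ref{lem:subspace} and \eqref{eq:resolvent} give
\begin{equation}\label{eq:stage1}
\E R_\Lambda(\G)\le R_\Lambda(\F_\lambda)+C(\theta+\beta m^{-1/10}).
\end{equation}

Given $\W$, every other pair satisfies $\W^T\y=\G(\x)+\sigma\z$ in $\R^K$. The objective of the second stage is therefore $\E\|\mb B\psi(\x)-\G(\x)\|^2+K\sigma^2$. The matrix $\W^T\mb A$ is feasible and makes the first term at most $\theta^2$. The stochastic gradients have second moment at most $16K(\beta+\sigma)^2$.

On a ball of radius $r$, with gradients of second moment at most $g^2$ and step size $r/(g\sqrt{m_2})$, averaged projected stochastic gradient descent has expected excess objective at most $rg/\sqrt{m_2}$ \cite[Chapter~14]{shalev}. Hence
\[
\E\|\hat\G(\x)-\G(\x)\|^2\le\theta^2+4K\beta(\beta+\sigma)/\sqrt{m_2}.
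\]
By Lemma~\ref{lem:compare}(b), the largest difference between the losses of a regressor under $\G$ and $\hat\G$ has expectation at most $C(\theta+\beta m^{-1/10})$.

For the third stage we use a second moment argument, as in \cite{goldfeld}. Let $q_\x$ be the density of $\hat\G(\x)+\sigma\z$ with respect to the law $\nu_0$ of $\sigma\z$. Then $\|q_\x\|^2_{L^2(\nu_0)}\le e^{1/\sigma^2}$, and the loss of $f$ at $\x$ under $\hat\G$ is
\[
\int\big(\|f\|^2q_\x-2\langle f,\x\,q_\x\rangle\big)\,d\nu_0+\|\x\|^2 .
\]
The empirical means of $q_\x$, $\x q_\x$ and $\|\x\|^2$ each lie within $e^{1/(2\sigma^2)}/\sqrt{m_2}$ of their expectations, in expected $L^2(\nu_0)$ norm. Since $\|f\|\le1$, the supremum over $f$ of the difference between \eqref{eq:surrogate} and the loss under $\hat\G$ has expectation at most $C/\sqrt{m_2}$.

By Lemma~\ref{lem:goujon}, the chosen network minimizes \eqref{eq:surrogate} to within $1/m$ among all $\Lambda$-Lipschitz maps. Its expected loss under $\G$ is thus at most $\E R_\Lambda(\G)+C(\theta+\beta m^{-1/10})$. Together with \eqref{eq:stage1}, this proves the theorem.\qed
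\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Observing $\y_\gamma$ is equivalent to observing $\sqrt{s_j}\,\phi_j(\x)+z_j$ for each $j$, where
\[
s_j=\frac{\kappa_j^2}{\sigma^2(\kappa_j+\gamma\sigma^2)},\qquad
\frac{ds_j}{d\gamma}=-\Big(\frac{\kappa_j}{\kappa_j+\gamma\sigma^2}\Big)^2 .
\]
Regard the $j$th observation as a Brownian motion with drift $\phi_j(\x)$, watched up to time $s_j$. By the filtering equation \cite[Theorem~8.1]{liptser}, the posterior mean of $\x$ is a martingale in $s_j$ whose diffusion coefficient is the posterior covariance of $\x$ and $\phi_j(\x)$. So the partial derivative of the minimum mean squared error in $s_j$ is $-\E\|\Cov(\x,\phi_j(\x)|\y_\gamma)\|^2$. These derivatives are continuous, and the chain rule gives the formula for $E'$.

At $\gamma=0$, the covariance is the coefficient of $\phi_j$ in the function $\x'\mapsto(\x'-\E[\x|\y])\varrho(\x',\y)$. Bessel's inequality gives $E'(0)\le V$. Equality holds when the $\phi_j$ span $L^2(\mu)$, as they do in the stated case.

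For general $\gamma$, let $p$ denote the conditional and marginal densities of $\y_\gamma$. Bessel's inequality gives
\[
E'(\gamma)\le4\iint\frac{p(\y|\x)^2}{p(\y)}\,d\y\,d\mu(\x).
\]
Partition $\X$ into $\N(\sigma/L)$ cells of diameter at most $\sigma/L$. The effective operator is $L$-Lipschitz, so $\int p(\y|\x)^2/p(\y|\x')\,d\y\le e$ whenever $\x,\x'$ lie in one cell $\mathcal K$. We have $p(\y)\ge\int_{\mathcal K}p(\y|\x')\,d\mu(\x')$. By Jensen's inequality, the inner integral is at most $e/\mu(\mathcal K)$ for $\x\in\mathcal K$. Summing over the cells gives $E'(\gamma)\le4e\,\N(\sigma/L)$.\qed
\end{proof}

For Theorem~\ref{thm:minimax} we must turn a robust decoder into a Lipschitz one. We use a variant of the standard device of extending from a net.

\begin{lem}\label{lem:lip}
For every $g:\R^{N_y}\to\mathcal B$ and $A>0$ there is a $2A$-Lipschitz map $f:\R^{N_y}\to\mathcal B$ with the following property. If $\|g(\y+\e)-\x\|\le s+A\|\e\|$ for all $\e$, then $\|f(\y)-\x\|\le9s$.
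\end{lem}
\begin{proof}
Fix a dense sequence $(\mb p_j)$ of distinct points, and put
\[
s_j=\sup_l\big(\|g(\mb p_l)-g(\mb p_j)\|-A\|\mb p_l-\mb p_j\|\big).
\]
Go through the sequence, keeping $\mb p_j$ if $A\|\mb p_j-\mb p_l\|\ge s_j$ for every point $\mb p_l$ kept earlier. On the kept points $g$ is $2A$-Lipschitz. Let $f$ be a Kirszbraun extension, projected onto $\mathcal B$.

Every $\mb p_j$ is within $s_j/A$ of a kept point, so $\|f(\mb p_j)-g(\mb p_j)\|\le4s_j$. Under the hypothesis, $s_j\le2s+2A\|\mb p_j-\y\|$. Letting $\mb p_j\to\y$ gives the claim. Extending point by point along the sequence, each time with the admissible value of least norm, makes $f$ depend measurably on $g$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:minimax}]
\emph{Upper bound.}
Since $t(\Lambda)$ is constant for large $\Lambda$, we may take $\Lambda<\infty$. Put $\Gamma=\Lambda/\Lambda_0\ge1$, with $\Lambda_0$ fixed below, and put $t=t(\Gamma)$ and $\ell=\log(2m)$. Then $t\le Ct(\Lambda)$. If $t>1$, output zero. Otherwise define
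\[
\tau(r)=1+\frac{N_y\sigma^4}{r^4}+\frac{N_y\sigma^2}{\Gamma^2r^{4-2a}},
\]
so that $\tau(r)\le3mt^k$ for $r\ge t$.

A \emph{candidate} $B$ consists of a training signal $\x_B$ and a radius $r_B\in\{t,2t,4t,\dots\}\cap(0,1]$, such that the number $n_B$ of training signals within $r_B$ of $\x_B$ is at least $\tau(r_B)$. There are at most $Cm\ell$ candidates. The average of the corresponding measurements is $\bar\y_B=\mb f_B+\mb n_B$. Here $\mb f_B$ is the clean average, $\|\mb f_B-\F(\x_B)\|\le Lr_B$, and $\mb n_B=\sigma\z_B/\sqrt{n_B}$. Define
\[
Q_B(\y)=\|\y-\bar\y_B\|^2-N_y\sigma^2/n_B .
\]
For a test pair $(\x,\y)$ put $\mb d_B=\F(\x)-\mb f_B$. For every $\e$,
\begin{align*}
Q_B(\y+\e)-\|\sigma\z+\e\|^2-\|\mb d_B\|^2
={}&2\langle\mb d_B,\sigma\z-\mb n_B\rangle+\frac{\sigma^2}{n_B}\big(\|\z_B\|^2-N_y\big)\\
&-2\sigma\langle\z,\mb n_B\rangle+2\langle\e,\mb d_B-\mb n_B\rangle .
\end{align*}
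Condition on all the signals. By Gaussian tails, Bernstein's inequality and a union bound, with probability at least $1-1/m$ every candidate satisfies
\[
|\langle\mb d_B,\sigma\z-\mb n_B\rangle|\le C\sigma\sqrt\ell\,\|\mb d_B\|,\qquad
\big|\|\z_B\|^2-N_y\big|+|\langle\z,\z_B\rangle|\le C\ell\sqrt{N_y}.
\]
We have $\sigma\le r_B$ and $\sigma^2\sqrt{N_y/n_B}\le r_B^2$. On this event also $\|\mb n_B\|\le C\sqrt\ell\,\Gamma r_B^{2-a}$. Young's inequality with exponents $2/a$ and $2/(2-a)$ gives
\[
2\|\e\|\|\mb n_B\|\le(\Gamma\|\e\|)^{2/a}+C\ell r_B^2 .
\]
Put $\omega(\e)=4\|\e\|^2+(\Gamma\|\e\|)^{2/a}$. We conclude that, for an absolute constant $C_1\ge1$ and all $B$ and $\e$,
\begin{equation}\label{eq:score}
\big|Q_B(\y+\e)-\|\sigma\z+\e\|^2-\|\mb d_B\|^2\big|\le\tfrac12\|\mb d_B\|^2+C_1\ell r_B^2+\omega(\e).
\end{equation}

Let $g$ map each input to the centre of the first candidate that minimizes $Q_B+2C_1\ell r_B^2$, or to zero if there is no candidate. Let $\rho$ be the least radius of a candidate with $\|\x-\x_B\|\le r_B$, and $\rho=\infty$ if there is none. If $\rho<\infty$, that candidate has $\|\mb d_B\|\le2L\rho$. By \eqref{eq:score}, the candidate $B'$ selected at $\y+\e$ satisfies
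\[
\tfrac12\|\mb d_{B'}\|^2+C_1\ell r_{B'}^2\le C\ell\rho^2+2\omega(\e).
\]
Thus $\|\F(\x_{B'})-\F(\x)\|\le C(\sqrt\ell\rho+\sqrt{\omega(\e)})$. Since $\Gamma t^{1-a}\ge1$, we have $\|\e\|^a\le t^a+\Gamma\|\e\|$. H\"older stability now yields
\[
\|g(\y+\e)-\x\|\le C_2\big(\sqrt\ell\,\rho^a+\Gamma\|\e\|\big)\quad\text{for all }\e,
\]
with $C_2$ independent of $\Gamma$. Set $\Lambda_0=2C_2$. Lemma~\ref{lem:lip} with $A=C_2\Gamma$ gives a $\Lambda$-Lipschitz regressor whose squared error on our event is at most $C\ell\rho^{2a}$.

It remains to bound $\rho$. For each allowed radius $r$, partition $\X$ into $\N(r)$ cells of diameter at most $r$. If $\rho>r$, the cell of $\x$ contains fewer than $\tau(r)$ training signals. The $m+1$ signals are exchangeable, so
\[
\Pr(\rho>r)\le\frac{\N(r)(\tau(r)+1)}{m+1}\le C(t/r)^k .
\]
As $k>2a$, summing over the radii gives $\E[\rho^{2a};\rho<\infty]\le Ct^{2a}$. Also $\Pr(\rho=\infty)+1/m\le Ct^{k}$. The expected loss is therefore at most $C\ell t^{2a}$.

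If the clean values are given, use $Q_B(\y)=\|\y-\mb f_B\|^2$ and $\tau=1$. All terms involving $\z_B$ vanish, and the last two terms of \eqref{eq:t} are not needed.

\smallskip\noindent\emph{Lower bound.}
Let $b=c_1\min\{1,t(\Lambda)\}$ for a small constant $c_1$. Let $\mb c_1,\dots,\mb c_J$ be the points of $b\mathbb Z^k$ of norm at most $1/2$, so that $J\ge cb^{-k}$. Let $\mu$ be uniform on the signals $(\mb c_j,\pm b^a/2)$, padded with zeros. Put
\[
\F(\mb c_j,\pm b^a/2)=(\mb c_j,\pm b\mb u_j),
\]
where the $\mb u_j$ are independent and uniform on the unit sphere of $\R^d$, with $d=N_y-k\ge N_y/2$. Distinct signals are at least $b$ apart, and so are their images. Hence the last two conditions of \eqref{eq:class} hold with constants $3$ and $2$. The covering condition holds because $\X$ lies in two $k$-dimensional balls.

Fix $j$. Let $\varphi$ be coordinate $k+1$ of $\net$, clipped to $[-b^a/2,b^a/2]$. Put
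\[
\chi(\mb u)=\E_\z\big[\varphi((\mb c_j,b\mb u)+\sigma\z)-\varphi((\mb c_j,-b\mb u)+\sigma\z)\big],\qquad \Delta=b^{-a}\E\chi(\mb u_j).
\]
By Jensen's inequality, the expected loss on the two signals at $\mb c_j$ is at least $b^{2a}(1-\Delta)^2/4$. It suffices to show that $\Delta\le1/2$. We give one bound for each term of \eqref{eq:t}.
\begin{enumerate}
\item The two test laws have total variation distance at most $b/\sigma$, so $\Delta\le b/\sigma$.
\item If no training signal lies at $\mb c_j$, then $\mb u_j$ is uniform given $\mathcal S$. Since $\chi$ is odd, $\Delta\le m/J\le Cmb^k$.
\item The Lipschitz constraint gives $\Delta\le2\Lambda b^{1-a}$.
\item By item 2 we may assume $m/J\ge1/2$. The channel bound gives $I(\mb u_j;\mathcal S)\le mb^2/(2J\sigma^2)$. Apply Lemma~\ref{lem:invisible}(c) with $\xi=\mathcal S$ to $\w=b\mb u_j$ and to $\w=-b\mb u_j$. With Pinsker's inequality this gives
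\[
\Delta\le C\big(mb^{k+4}/(N_y\sigma^4)\big)^{1/2}.
\]
\item Given $\mathcal S$, the function $\chi$ is odd and $2\Lambda b$-Lipschitz. Concentration on the sphere \cite[Theorem~5.1.4]{vershynin} gives $\E e^{s\chi(\mb u)}\le e^{Cs^2\Lambda^2b^2/d}$ for uniform $\mb u$ and all real $s$. Gibbs' inequality, applied to the posterior of $\mb u_j$, then gives
\[
\Delta\le C\Lambda b^{1-a}\sqrt{I(\mb u_j;\mathcal S)/d}\le C\big(m\Lambda^2b^{k+4-2a}/(N_y\sigma^2)\big)^{1/2}.
\]
\end{enumerate}
For small $c_1$, the bound belonging to the largest term of \eqref{eq:t} is at most $1/2$. The loss averaged over $j$ and the operator is thus at least $b^{2a}/16$, and so is the worst-case loss. The first three bounds remain valid when the clean values $\F(\x_i)$ are revealed, which proves the last assertion.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{amjad} Amjad, J., Lyu, Z., Rodrigues, M.: Deep learning for inverse problems: Bounds and regularizers. arXiv:1901.11352 (2019)
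\bibitem{amjad2} Amjad, J., Lyu, Z., Rodrigues, M.: Deep learning model-aware regularization with applications to inverse problems. IEEE Trans. Signal Process. 69 (2021)
\bibitem{antun} Antun, V., Renna, F., Poon, C., Adcock, B., Hansen, A.C.: On instabilities of deep learning in image reconstruction and the potential costs of AI. Proc. Natl. Acad. Sci. 117 (2020)
\bibitem{cook} Cook, R.D.: Fisher lecture: Dimension reduction in regression. Statist. Sci. 22 (2007)
\bibitem{goldfeld} Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y.: Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory 66 (2020)
\bibitem{gottschling} Gottschling, N.M., Antun, V., Hansen, A.C., Adcock, B.: The troublesome kernel. SIAM Review 67 (2025)
\bibitem{goujon} Goujon, A.: Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762 (2026)
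\bibitem{guo} Guo, D., Shamai, S., Verd\'u, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51 (2005)
\bibitem{hassibi} Hassibi, B., Hochwald, B.M.: How much training is needed in multiple-antenna wireless links? IEEE Trans. Inf. Theory 49 (2003)
\bibitem{klug} Klug, T., Heckel, R.: Scaling laws for deep learning based image reconstruction. In: ICLR (2023)
\bibitem{krainovic} Krainovic, A., Soltanolkotabi, M., Heckel, R.: Learning provably robust estimators for inverse problems via jittering. arXiv:2307.12822 (2023)
\bibitem{lelarge} Lelarge, M., Miolane, L.: Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. In: IEEE CAMSAP (2019)
\bibitem{li} Li, K.C.: Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86 (1991)
\bibitem{liptser} Liptser, R.S., Shiryaev, A.N.: Statistics of Random Processes I, 2nd edn. Springer (2001)
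\bibitem{maier} Maier, A., Hasan, M., Conrad, P., Perez-Toro, P.A.: A deep risk estimator for known operator learning. arXiv:2605.08517 (2026)
\bibitem{murari} Murari, D., Furuya, T., Sch\"onlieb, C.B.: Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560 (2026)
\bibitem{ng} Ng, A.Y.: Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In: ICML (2004)
\bibitem{nguyen} Nguyen, M.H., Do, Q.B., Pauwels, E., Weiss, P.: An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334 (2026)
\bibitem{patel} Patel, K.S., Soltanalian, M.: The structure gap: When more data cannot replace structured reasoning. arXiv:2610.37523 (2026)
\bibitem{schmidt} Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., Madry, A.: Adversarially robust generalization requires more data. In: NeurIPS (2018)
\bibitem{shalev} Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press (2014)
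\bibitem{sokolic} Sokoli\'c, J., Giryes, R., Sapiro, G., Rodrigues, M.: Robust large margin deep neural networks. IEEE Trans. Signal Process. 65 (2017)
\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\bibitem{xu} Xu, H., Mannor, S.: Robustness and generalization. Mach. Learn. 86 (2012)
\end{thebibliography}

\end{document}
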